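# What is an expert's prediction worth once the market knows it is coming?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Azar, Ban and Mansour, a market price follows a Gaussian random walk for $T$ periods, and an expert of quality $q\in(0,1)$ picks the moment for a single prediction, paid by the logarithmic market scoring rule. By waiting for a large disagreement with the market he earns about $q\log\log T$. That market draws no conclusion from his choice of moment. We ask what he earns if the market first updates on the news that he is about to speak.

As $T\to\infty$, we show the following. (1) For fixed $q$, the reward of the original optimal threshold policy tends to zero, because the time of the prediction and the public prices already reveal its content. (2) An equilibrium exists, and, uniformly in $q$, its reward is asymptotic to the capacity of the Gaussian channel with peak power $\frac{2q}{1-q}\log\log T$. For fixed $q$ the reward is $\frac12\log\log\log T$ plus an explicit constant plus $o(1)$. (3) The expert's normalized disagreement in equilibrium is asymptotically uniform for fixed $q$. It concentrates on finitely many values when $q\log\log T$ tends to a positive constant.

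## 1 Introduction

Consider an analyst who is known to speak only when he thinks the market is badly wrong. One morning he calls a press conference. Traders do not wait for it to begin: they revise their beliefs at once, and try to guess what he will say. When he finally speaks, he adds only what they could not guess.

Azar, Ban and Mansour (2016), henceforth ABM, found the best moment for such an expert to speak. They measure his prediction against a market forecast that ignores his decision to speak. We measure it against the forecast that takes this decision into account.

### 1.1 The Market and the Expert

The price moves by independent standard normal steps until, after $T$ periods, it reaches the true value. At any time, the expert knows a component of the remaining movement that accounts for a fraction $q$ of its variance. He predicts once, and is paid the improvement he makes to the log-likelihood of the true value.

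Let $X_t$ be the price and $Y_t$ the expert's estimate when $t$ periods remain. ABM show that he should speak as soon as $|Y_t-X_t|$ reaches a threshold $\sqrt q\,\theta(t)$. Speaking on the first day earns the constant $-\frac12\log(1-q)$, while the threshold earns about $q\log\log T$.

### 1.2 Anticipating a Prediction

We add one step to this model. The expert first gives notice that he will speak. The market then updates its forecast by Bayes' rule, and he is scored against the updated forecast. We call his expected reward the *net value* of his policy.

The question also arises without any notice. A sponsor who pays the expert must post a reference forecast in every period, and this forecast matters only if the expert speaks. The least expected payment the sponsor can guarantee turns out to equal the largest net value.

### 1.3 The Expert's New Dilemma

The expert still wants to wait, since over time he sees a wider range of disagreements. But the more selective he is, the more the notice reveals. The public prices give him away as well, since they are correlated with the signals that led him to speak. How much of the gain from waiting can he keep?

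### 1.4 Summary of Results

All our results concern Gaussian steps, a single prediction and a known quality $q\in(0,1)$. Limits are taken as $T\to\infty$.

For fixed $q$, the threshold policy keeps nothing: its net value tends to $0$ (Proposition 4.1). The time reveals the size of the disagreement. Recent prices reveal its sign, because with high probability this expert predicts against the recent trend.

A better policy keeps an unbounded amount. Let $C(P)$ be the capacity of the Gaussian channel with unit noise and inputs in $[-\sqrt P,\sqrt P]$. Equilibria exist, and all of them pay the largest net value $V(T,q)$ (Proposition 3.1). Our main result, Proposition 5.1, is that uniformly in $q$,

$$V(T,q)=\Big(1+O\Big(\frac{\log\log\log T}{\log\log T}\Big)\Big)\,C\Big(\frac{2q}{1-q}\log\log T\Big).$$

Thus the envelope in the Law of the Iterated Logarithm acts as a peak-power constraint. For fixed $q$,

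$$V(T,q)=\frac12\log\log\log T+\frac12\log\frac{4q}{\pi e(1-q)}+o(1).$$

The quality, which multiplies the leading term in ABM's reward, now affects only the constant.

We also find what the expert says in equilibrium (Proposition 6.1). For fixed $q$, his normalized disagreement is asymptotically uniform over the envelope. When $q\log\log T$ has a positive finite limit, it concentrates on finitely many values, like the grades of a rating scale.

These effects come from the notice. A market that learns only from the expert's past silence changes the reward of any known policy by at most $1$ (Proposition 3.2).

### 1.5 Related Work

Market scoring rules are due to Hanson (2003). The model, the threshold policy and its reward are from ABM. Ban, Azar and Mansour (2017) allow repeated predictions, and Ban (2018) designs payments that make experts prompt. To our knowledge, the net value of a timed prediction has not been studied in this line of work.

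Quoting conditionally on the arrival of a trade is the idea of Glosten and Milgrom (1985). Inference from timing and silence is central to dynamic disclosure; see Acharya et al. (2011), Guttman et al. (2014) and Kremer et al. (2024). There the sender seeks a high price rather than a high score.

In event-triggered control it is well known that the time of a threshold crossing reveals the state up to its sign (Khojasteh et al. (2020)). Our recovery of the sign is suggested by the fact that Brownian motion, viewed backwards from a first passage, is a Bessel process (Williams (1974)).

The equality of minimax relative entropy and capacity is classical; see Haussler (1997). The peak-limited channel goes back to Shannon (1948), and Smith (1971) proved that its optimal input is discrete. Our expert, however, cannot choose his input. He must wait for it, while the market watches a correlated process. His policy will be rejection sampling (von Neumann (1951)), used to make the stopped value nearly independent of the time and the public history. The strong uniform times of Aldous and Diaconis (1987) have a similar independence property.

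### 1.6 Paper Organization

Section 2 gives the model, and Section 3 sets up the game between expert and market. Section 4 treats the threshold policy. Section 5 determines the equilibrium reward, and Section 6 the equilibrium predictions. Section 7 discusses the results. Three longer proofs are in the appendices.

## 2 Model

### 2.1 Market prediction

Time runs backwards, $t=T,\dots,1,0$. Let $A_i,B_i$, for $1\le i\le T$, be independent standard normal variables, and let $Z_i=\sqrt q\,A_i+\sqrt{1-q}\,B_i$. The initial price $X_T$ is a constant, $X_{t-1}=X_t+Z_t$, and $X_0$ is the true value. Up to signs and scaling of the steps, this is ABM's model with its flat prior. The public information at time $t$ is $\mathcal H_t=\sigma(Z_i:i>t)$.

Let $S_t=A_1+\dots+A_t$. The expert's estimate is $Y_t=X_t+\sqrt q\,S_t$. We write

$$U_t=\frac{S_t}{\sqrt t},\qquad \rho=\frac q{1-q},\qquad \ell=\log\log T.$$

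Log-likelihood ratios are unchanged by an affine change of variable, so we state forecasts in terms of

$$R_t:=\frac{X_0-X_t}{\sqrt{(1-q)t}}=\sqrt\rho\,U_t+N_t,\qquad N_t=\frac{B_1+\dots+B_t}{\sqrt t}.$$

A *quote rule* $m=(m_t)$ specifies, for each $t\ge1$, an $\mathcal H_t$-measurable probability density for $R_t$. ABM's market always quotes $m^0=N(0,1+\rho)$.

### 2.2 Expert information and goal

The expert sees the prices, his own estimates, and a private source of randomness $\omega$. His information is $\mathcal F_t=\sigma(\omega,\ S_t,\ A_i,B_i:i>t)$, which is independent of $N_t$. A *policy* is a random time $\tau\in\{1,\dots,T\}$ with $\{\tau=t\}\in\mathcal F_t$. Note that $\{\tau\le t\}$ is the event that he has been silent before period $t$.

The quote is fixed before he reports, and the scoring rule is proper. He therefore reports his belief $N(\sqrt\rho\,U_\tau,1)$. Let $\varphi$ be the standard normal density, and write $D(v\|g)=D_{KL}(N(v,1)\|g)$. His expected reward is

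$$W(\tau,m)=\mathbb E\log\frac{\varphi(R_\tau-\sqrt\rho\,U_\tau)}{m_\tau(R_\tau)}=\mathbb E\,D(\sqrt\rho\,U_\tau\|m_\tau).$$

Since $D\ge0$, he loses nothing by being required to speak. For a normal quote,

$$D(v\|N(\mu,s))=\frac12\log s+\frac{(v-\mu)^2+1}{2s}-\frac12. \tag{1}$$

In particular, $W(\tau,m^0)=\frac q2\mathbb EU_\tau^2-\frac12(q+\log(1-q))$, which is ABM's objective.

Throughout, logarithms are natural and $T$ exceeds a large absolute constant. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 2.3 Preliminaries

Let $\xi$ have finite variance and let $N$ be an independent standard normal variable. The mutual information between $\xi$ and $\xi+N$ is $J(\xi)=h(\xi+N)-h(N)$, where $h$ is differential entropy. If $\xi+N$ has density $g_\xi$, then for every density $g$,

$$\mathbb E\,D(\xi\|g)=J(\xi)+D_{KL}(g_\xi\|g). \tag{2}$$

The peak-limited capacity is $C(P)=\sup\{J(\xi):\xi^2\le P\}$. We collect what we need about it.

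**Lemma 2.1.** *Let $P>0$.*

1. *The supremum is attained by a unique law $\pi_P$, which is symmetric and finitely supported. The density $g_P=\pi_P*\varphi$ satisfies $D(v\|g_P)\le C(P)+(v^2-P)^+$ for all real $v$.*
2. *We have $\frac12\log\big(1+\frac{2P}{\pi e}\big)\le C(P)\le\log\big(1+\sqrt{2P/(\pi e)}\big)$. In particular, $C(P)\ge\frac19\log(1+P)$.*
3. *For $\lambda\ge1$, we have $C(P)\le C(\lambda P)\le\lambda C(P)$.*

*Proof.* Part 1, with the inequality restricted to $v^2\le P$, is due to Smith (1971); see also Dytso et al. (2020), Lemma 1. For $\xi\sim\pi_P$ we have $-(\log g_P)'(x)=x-\mathbb E[\xi\mid\xi+N=x]$. Hence $|\frac d{dv}D(v\|g_P)|\le|v|+\sqrt P$, which is at most $2|v|$ when $v^2\ge P$. Integrating gives the inequality for all $v$.

The bounds in part 2 are due to Shannon (1948) and McKellips (2004); see Thangaraj et al. (2017). The last claim of part 2 uses $\log(1+cP)\ge c\log(1+P)$ for $0\le c\le1$. Part 3 holds because $s\mapsto J(\sqrt s\,\xi)$ is concave and vanishes at $0$ (Guo et al. (2005)). $\square$

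The next lemma is a standard blocking estimate.

**Lemma 2.2.** *Let $M=\max_{s\le k\le t}U_k^2$, where $1\le s\le t$, and let $\lambda\ge\max(1,\log(t/s))$. For $x\ge1$,*

$$\Pr[M>x]\le10\lambda xe^{-x/2},\qquad \mathbb E(M-x)^+\le60\lambda xe^{-x/2}.$$

*Proof.* Let $a=1+1/x$. Since $\log a\ge1/(x+1)$, at most $3\lambda x$ blocks $[sa^j,sa^{j+1})$ cover $[s,t]$. If $U_k^2>x$ somewhere in block $j$, then $\max_{k\le sa^{j+1}}|S_k|>\sqrt{xsa^j}$. By Doob's exponential maximal inequality, this has probability at most $2e^{-x/(2a)}\le2e^{1/2}e^{-x/2}$. A union bound gives the first claim, and integrating it gives the second. $\square$

We fix the notation $M_T=\max_{1\le t\le T}U_t^2$ and $p=2\ell+6\log\ell$. With $\lambda=\log T$, the lemma gives

$$\Pr[M_T>p]=O(\ell^{-2}),\qquad\mathbb E(M_T-p)^+=O(\ell^{-2}). \tag{3}$$

## 3 The Game Between Expert and Market

Given a policy $\tau$, let $m^\tau_t$ be the conditional density of $R_t$ given $\mathcal H_t$ and $\{\tau=t\}$. Where that event has conditional probability zero, set $m_t^\tau=m^0$. This is the market's forecast after it receives notice.

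**Definition 1.** *The net value of $\tau$ is $I(\tau)=W(\tau,m^\tau)$, and $V(T,q)=\sup_\tau I(\tau)$. A pair $(\tau,m)$ is an equilibrium if $\tau$ maximizes $W(\cdot,m)$ and $m_\tau=m^\tau_\tau$ almost surely.*

Applying (2) conditionally on $\mathcal H_t$ and $\{\tau=t\}$, and then averaging, we get for every quote rule $m$

$$W(\tau,m)=I(\tau)+\mathbb E\,D_{KL}(m^\tau_\tau\|m_\tau). \tag{4}$$

Here $I(\tau)$ is the mutual information between the prediction and the outcome, given the time and the prices so far. With $m=m^0$, identity (4) splits ABM's reward into the value of the prediction and the value of the notice. It also shows that $I(\tau)=\min_mW(\tau,m)$. A Bayesian market therefore acts as the expert's opponent in a zero-sum game.

**Proposition 3.1.** *For every $T$ and $q\in(0,1)$ an equilibrium exists, and every equilibrium pays the expert*

$$V(T,q)=\max_\tau\min_mW(\tau,m)=\min_m\sup_\tau W(\tau,m).$$

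The proof is a compactness argument, given in Appendix A.

Before using the notice, we check that silence alone does little. Let $m^{\rm sil}_t$ be the conditional density of $R_t$ given $\mathcal H_t$ and $\{\tau\le t\}$.

**Proposition 3.2.** *For every policy $\tau$, with $m^{\rm sil}$ computed from that policy, $|W(\tau,m^{\rm sil})-W(\tau,m^0)|\le1$.*

*Proof.* Let $Q_t=\Pr[\tau\le t\mid\mathcal H_t]$ and $Q_t'=\Pr[\tau\le t\mid\mathcal H_t,X_0]$. By Bayes' rule, $m_t^{\rm sil}(R_t)=m^0(R_t)Q'_t/Q_t$. So the difference of the rewards is $\mathbb E[-\log Q'_\tau]-\mathbb E[-\log Q_\tau]$.

Both expectations lie in $[0,1]$, by a classical argument for conditional survival probabilities (see Nikeghbali (2006)). Fix $a\in(0,1)$, and let $\sigma$ be the largest $t\ge1$ with $Q_t\le a$, or $0$ if there is none. Since $\{\sigma=t\}\in\mathcal H_t$,

$$\Pr[Q_\tau\le a]\le\Pr[\tau\le\sigma]=\sum_{t\ge1}\mathbb E[Q_t;\sigma=t]\le a.$$

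Hence $0\le\mathbb E[-\log Q_\tau]\le1$. The same argument applies to $Q'$, with $X_0$ added to each $\mathcal H_t$. $\square$

## 4 The Threshold Policy Gives Its Prediction Away

We recall ABM's solution. Let $\psi_t(c)$ be the optimal expected value of $S_\tau^2/\tau$ when the walk is observed backwards from $S_t=c$. There is a finite $\theta(t)\ge0$ such that $\psi_t(c)=c^2/t$ exactly when $|c|\ge\theta(t)$. The optimal policy is

$$\tau^*=\max\{t\le T:|S_t|\ge\theta(t)\}$$

(their Proposition 4.2). Its value satisfies

$$\Psi(T):=\mathbb EU_{\tau^*}^2=2\ell+O(\log\ell) \tag{5}$$

(their Corollary 5.1). Estimate (5) also follows from (3) and Lemma 5.2 below.

**Proposition 4.1.** *There is an absolute constant $K$ such that, for all large $T$ and $\ell^{-2}\le q<1$, there are $\mathcal H_t$-measurable guesses $\hat U_t$ with*

$$\mathbb E(U_{\tau^*}-\hat U_{\tau^*})^2\le K\frac{\log^2\ell}{\ell}.$$

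*Consequently $I(\tau^*)\le\frac12\log(1+K\rho\log^2\ell/\ell)$, which tends to $0$ for every fixed $q\in(0,1)$.*

The proof needs to know that the threshold does not drop abruptly as time passes. This is a statement about single steps of $\theta$, which asymptotics of $\theta$ would not provide. We obtain it from an exact comparison of consecutive horizons.

**Lemma 4.1.** *The ratio $\theta(t)/(t-1)$ is non-increasing for $t\ge2$.*

*Proof.* Fix $c$, and put $c'=\frac{t-1}tc$ and $\kappa=(t-1)^2(t+1)/t^3$. We show that

$$\psi_t(c')\ge\kappa\,\psi_{t+1}(c). \tag{6}$$

Let $S$ have steps $A_1,\dots,A_{t+1}$, conditioned on $S_{t+1}=c$. Choose an independent uniform index $\nu\in\{1,\dots,t+1\}$. Delete step $\nu$, and add $(A_\nu-c/t)/t$ to each remaining step. Call the resulting walk $S'$. It has $t$ steps and ends at $c'$.

Independent standard normal steps, conditioned on their sum, equal their average plus a vector whose law does not depend on that sum. Hence $S'$ is a Gaussian walk conditioned on $S_t'=c'$, and it is independent of $(\nu,A_\nu)$.

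For $1\le k\le t+1$, let $k'=k-\mathbf 1\{\nu\le k\}$. Then

$$S'_{k'}=S_k-A_\nu\mathbf 1\{\nu\le k\}+\frac{k'}t\Big(A_\nu-\frac ct\Big). \tag{7}$$

Averaging over $\nu$ gives

$$\mathbb E[k'\mid S]=\frac{kt}{t+1},\qquad \mathbb E[A_\nu\mathbf 1\{\nu\le k\}\mid S]=\frac{S_k}{t+1},\qquad \mathbb E[k'A_\nu\mid S]=\frac{kc-S_k}{t+1}.$$

Substituting in (7), we get $\mathbb E[S'_{k'}\mid S]=\frac{t-1}tS_k$.

Let $\tau$ be the optimal threshold time for $S$, and let $\tau'=\tau-\mathbf 1\{\nu\le\tau\}$. By (7), the values $S_k,\dots,S_{t+1}$ can be computed from $(\nu,A_\nu)$ and $S'_{k'},\dots,S'_t$. So $\tau'$ is a randomized stopping rule for $S'$. If $\tau'=0$, we assign reward $0$, which is no better than stopping at $1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\frac{(S'_{\tau'})^2}{\tau'}\,\Big|\,S\Big]\ge\frac{(\mathbb E[S'_{\tau'}\mid S])^2}{\mathbb E[\tau'\mid S]}=\kappa\frac{S_\tau^2}\tau.$$

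Taking expectations proves (6).

Now choose $c$ so that $c'=\theta(t)$. The left side of (6) is then $c'^2/t=\kappa c^2/(t+1)$. So $\psi_{t+1}(c)=c^2/(t+1)$, and $\theta(t+1)\le c=\frac t{t-1}\theta(t)$. $\square$

The rest of the proof of Proposition 4.1 is in Appendix B, and runs as follows. Suppose the expert speaks at time $t$ with $S_t>0$. By Lemma 4.1 the threshold was not much higher just before, so the overshoot is small and $S_t\approx\theta(t)$. For the same reason, $S_{t+k}-S_t$ is at most a tiny multiple of $\sqrt k$, for every $k\le\sqrt t$.

A Gaussian walk is very unlikely to be almost flat at half of the dyadic scales. So at half of the scales, at least, $S$ has risen appreciably on its way to $S_t$. The price moves against $S$, with independent noise. Averaging the price changes over the scales removes the noise and exposes the sign.

## 5 Bounds on the Equilibrium Reward

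**Proposition 5.1.** *As $T\to\infty$, uniformly in $q\in(0,1)$,*

$$V(T,q)=\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big)\,C(2\rho\ell).$$

We prove the upper bound in Lemma 5.1 and the lower bound in Lemma 5.3. For the upper bound, the market can ignore the history altogether.

**Lemma 5.1.** *There is a fixed density $g$, depending on $T$ and $q$, such that $W(\tau,g)\le(1+O(1/\ell))\,C(\rho p)$ for every policy $\tau$.*

*Proof.* By Lemma 2.1 and (3),

$$W(\tau,g_{\rho p})\le C(\rho p)+\rho\,\mathbb E(M_T-p)^+=C(\rho p)+O(\rho\ell^{-2}). \tag{8}$$

If $\rho\le1$, this suffices, since $C(\rho p)\ge\frac19\log(1+\rho)\ge\rho/18$.

If $\rho>1$, take $g=(1-\frac1\ell)g_{\rho p}+\frac1\ell N(0,1+\rho\ell)$. We bound $g$ from below by one component or the other, and use (1) for the second:

$$D(\sqrt\rho\,u\|g)\le\begin{cases}C(\rho p)+2/\ell,&u^2\le p,\\[2pt] \log\ell+\frac12\log(1+\rho\ell)+u^2/(2\ell),&u^2>p.\end{cases}$$

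By (3), it follows that $W(\tau,g)\le C(\rho p)+O\big(\ell^{-1}+\ell^{-2}\log(1+\rho\ell)\big)$. This suffices because $C(\rho p)\ge\frac19\log(1+\rho\ell)\ge\frac19$. $\square$

For the lower bound, the expert must arrange that his disagreement has a prescribed distribution, even for an observer who knows the time and the prices. The next lemma shows that he can do so for a smoothed version of any distribution inside the envelope.

Let $\beta=\sqrt{2\ell-2\log\ell}$. Given a random variable $\xi$ with $|\xi|\le\beta$, let $f$ be the density of $\xi+\eta$, where $\eta$ is independent of $\xi$ and has the triangular density $\beta(1-\beta|x|)^+$.

**Policy 1** (Covert policy for $\xi$). *Let $\Lambda=12\beta e^{\beta^2/2}$, $n=\lceil\Lambda\log\ell\rceil$ and $r=\lceil\ell^6\rceil$.*

1. *At each of the times $t=r^n,r^{n-1},\dots,r$, if still silent, speak with probability $\dfrac{f(U_t)}{\Lambda\varphi(U_t)}$.*
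2. *If still silent at $t=1$, speak.*

**Lemma 5.2.** *For $T$ larger than an absolute constant, the covert policy $\tau$ is well defined and has the following property. Let $c\ge0$, and let $F_t(u)\ge0$ be $\mathcal H_t$-measurable random functions with $\int F_t(u)f(u)\,du\ge c$ almost surely for every $t$. Then*

$$\mathbb EF_\tau(U_\tau)\ge(1-2/\ell)\,c.$$

The proof is in Appendix C. The idea is that a single trial is exact rejection sampling, since $U_t$ is independent of all the steps already taken. The only bias comes from the failure of earlier trials. Those trials took place at much larger times, so they depend only weakly on the present value of $U_t$. This holds for every realization of the past steps, which is why the bound does not depend on $q$.

For example, $\xi=\beta$ and $F_t(u)=u^2$ give $\Psi(T)\ge(1-2/\ell)\beta^2$, the lower half of (5).

**Lemma 5.3.** *We have $V(T,q)\ge(1-2/\ell)\,C(\rho\beta^2)$.*

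*Proof.* Choose $\xi$ so that $\sqrt\rho\,\xi$ has law $\pi_{\rho\beta^2}$, and let $\tau$ be its covert policy. For any quote rule $m$, put $F_t(u)=D(\sqrt\rho\,u\|m_t)$. Adding an independent variable does not decrease differential entropy. So by (2),

$$\int F_t(u)f(u)\,du\ge J(\sqrt\rho(\xi+\eta))\ge J(\sqrt\rho\,\xi)=C(\rho\beta^2).$$

Lemma 5.2 now gives $W(\tau,m)\ge(1-2/\ell)C(\rho\beta^2)$ for every $m$, including $m^\tau$. $\square$

*Proof of Proposition 5.1.* By Lemmas 5.1 and 5.3, and (4),

$$(1-2/\ell)\,C(\rho\beta^2)\le V(T,q)\le(1+O(1/\ell))\,C(\rho p).$$

Both $\beta^2$ and $p$ equal $2\ell(1+O(\log\ell/\ell))$. Part 3 of Lemma 2.1 completes the proof. $\square$

Part 2 of Lemma 2.1 gives $C(P)=\frac12\log\frac{2P}{\pi e}+O(P^{-1/2})$, and hence the following.

**Corollary 5.1.** *For fixed $q\in(0,1)$,*

$$V(T,q)=\frac12\log\log\log T+\frac12\log\frac{4q}{\pi e(1-q)}+O_q\big((\log\log T)^{-1/2}\big).$$

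## 6 What the Expert Says in Equilibrium

We do not claim that the equilibrium is unique. However, in each of the following two regimes, all nearly optimal policies produce the same limiting distribution of predictions.

**Proposition 6.1.** *Let $T\to\infty$, and let $\tau=\tau_T$ be policies with $I(\tau)\ge V(T,q)-o(1)$, for example equilibrium policies.*

1. *Suppose $q\in(0,1)$ is fixed. Then $(Y_\tau-X_\tau)/\sqrt{2q\tau\ell}$ converges in law to the uniform distribution on $[-1,1]$. Moreover, the expected total variation distance between the market's forecast of $X_0$ after the notice and the uniform distribution on $[X_\tau-\sqrt{2q\tau\ell},\,X_\tau+\sqrt{2q\tau\ell}]$ tends to $0$.*
2. *Suppose $2q\ell\to P\in(0,\infty)$. Then $V(T,q)\to C(P)$, and $(Y_\tau-X_\tau)/\sqrt\tau$ converges in law to the finitely supported distribution $\pi_P$.*

*Proof.* For part 1, Proposition 5.1 and Lemma 2.1 give $V(T,q)=C(\rho p)+o(1)$. By (4) and (8),

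$$\mathbb E\,D_{KL}(m^\tau_\tau\|g_{\rho p})=W(\tau,g_{\rho p})-I(\tau)\to0.$$

Let $\xi$ be uniform on $[-\sqrt{\rho p},\sqrt{\rho p}]$. Then $J(\xi)\ge h(\xi)-h(N)=\frac12\log\frac{2\rho p}{\pi e}$. By (2) and Lemma 2.1,

$$D_{KL}(g_\xi\|g_{\rho p})\le C(\rho p)-J(\xi)\to0.$$

The laws of $\xi+N$ and $\xi$ are within $O((\rho p)^{-1/2})$ in total variation, and $p/(2\ell)\to1$. By Pinsker's inequality, the expected total variation distance between $m^\tau_\tau$ and the uniform law on $[-\sqrt{2\rho\ell},\sqrt{2\rho\ell}]$ therefore tends to $0$. This is the claim about the forecast. The claim about the prediction follows from

$$\frac{Y_\tau-X_\tau}{\sqrt{2q\tau\ell}}=\frac{R_\tau-N_\tau}{\sqrt{2\rho\ell}},$$

since $N_\tau$ is standard normal.

For part 2, we have $q\to0$, $2\rho\ell\to P$ and $\rho p\to P$. Part 3 of Lemma 2.1 shows that $C$ is continuous, so $V(T,q)\to C(P)$. By Lemma 2.1 and (3),

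$$W(\tau,g_P)\le C(P)+\mathbb E(\rho M_T-P)^+=C(P)+o(1).$$

By (4) and the convexity of relative entropy, the law of $R_\tau$ converges to $\pi_P*\varphi$. Now $R_\tau=\sqrt\rho\,U_\tau+N_\tau$, where $N_\tau$ is standard normal and independent of $U_\tau$. Dividing characteristic functions shows that $\sqrt\rho\,U_\tau$ converges in law to $\pi_P$. Finally, $(Y_\tau-X_\tau)/\sqrt\tau=\sqrt{1-q}\cdot\sqrt\rho\,U_\tau$. $\square$

The law $\pi_P$ has just the two atoms $\pm\sqrt P$ exactly when $\sqrt P$ is at most a constant close to $1.665$. Numerically, the next atom appears at $0$ (see Dytso et al. (2020) and the references there). In the limit of part 2, then, a weak expert says only "buy" or "sell", and a somewhat better one also says "hold".

## 7 Discussion

### 7.1 Conclusions

For fixed quality, almost all of the threshold expert's $q\log\log T$ is earned by the news that he is speaking. Once the market prices in that news, he would do better to speak on the first day. He does better still by waiting and concealing what he is waiting for. Time then supplies a range of disagreements of width about $\sqrt{\log\log T}$, and he is paid, up to a constant, the logarithm of that width.

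### 7.2 What the market must adjust

The market cannot defend itself by moving the price alone. Suppose its quotes are restricted to $N(\mu_t,1+\rho)$, with $\mu_t$ depending on the history. Apply Lemma 5.2 with $\xi=\pm\beta$ equally likely and $F_t(u)=(u-\mu_t/\sqrt\rho)^2$. Together with (1), it shows that the expert still earns at least $q(\ell-O(\log\ell))$.

Widening the forecast does most of the work. By (1), the normal quote $N(0,1+\rho\Psi(T))$ holds him to $\frac12\log(1+\rho\Psi(T))$. For fixed $q$, this exceeds $V(T,q)$ by $\frac12\log(\pi e/2)+o(1)$. The remaining saving comes from making the forecast flat.

### 7.3 Future Work

Our estimates are asymptotic, and their constants make them uninformative at practical horizons. An efficient algorithm for the equilibrium at a given $T$ would be useful. The obstacle is that the optimal quote may depend on the whole price history.

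Proposition 3.2 compares payments under a known policy. It does not describe the equilibria of a market that reads silence but receives no notice. It is also open how the net value grows when the expert may predict several times, and how it changes when the market is unsure of his quality.

## A Proof of Proposition 3.1

Represent a policy by $z_t=\Pr[\tau=t\mid\text{all }A_i,B_i]$. These variables are non-negative, sum to $1$, and are adapted to the expert's information without $\omega$. Conversely, any such $z$ comes from the policy $\max\{t:z_t+\dots+z_T\ge\omega\}$, with $\omega$ uniform on $(0,1)$. The set $\mathcal Z$ of these vectors is convex and weak-* compact in $(L^\infty)^T$.

Let $\mathcal M$ be the convex set of quote rules for which every $D_t(m):=D(\sqrt\rho\,U_t\|m_t)$ is integrable. On $\mathcal Z\times\mathcal M$, the payoff $W=\sum_t\mathbb E[z_tD_t(m)]$ is finite, affine and continuous in $z$, and convex in $m$. The minimax theorem of Fan (1953) gives

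$$\max_{\mathcal Z}\inf_{\mathcal M}W=\inf_{\mathcal M}\max_{\mathcal Z}W.$$

For any quote rule $m$, the mixture $(1-\epsilon)m+\epsilon m^0$ lies in $\mathcal M$ and costs at most $-\log(1-\epsilon)$ more. So $\inf_{\mathcal M}W=I(\tau)$. Both sides above therefore equal $V=V(T,q)$, and some policy $\tau^\circ$ has $I(\tau^\circ)=V$.

Next we show that the infimum on the right is attained. Take $m^{(n)}\in\mathcal M$ with $\sup_\tau W(\tau,m^{(n)})\to V$. Any sequence of non-negative measurable functions has convex combinations of its tails that converge almost everywhere in $[0,\infty]$ (Delbaen and Schachermayer (1994), Lemma A1.1). By convexity of $W$, we may thus assume that $m^{(n)}_t(x)\to\tilde m_t(x)$ for all $t$, almost surely, for almost every $x$.

By Fatou's lemma, $\mu_t:=\int\tilde m_t\le1$. Also $\liminf_nD_t(m^{(n)})<\infty$ almost surely, because the constant time $t$ is a policy. Write $k=\varphi(\cdot-\sqrt\rho\,U_t)$. Fatou's lemma for the non-negative integrands $k\log(k/m_t^{(n)})-k+m_t^{(n)}$ gives

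$$\int k\log\frac k{\tilde m_t}-1+\mu_t\le\liminf_nD_t(m^{(n)}).$$

In particular $\mu_t>0$. Put $m_t^\circ=\tilde m_t/\mu_t$. Since $\log\mu_t\le\mu_t-1$, we get $D_t(m^\circ)\le\liminf_nD_t(m^{(n)})$. One more use of Fatou's lemma gives $W(\tau,m^\circ)\le V$ for every $\tau$.

It follows that $W(\tau^\circ,m^\circ)=V=I(\tau^\circ)$. By (4), the pair $(\tau^\circ,m^\circ)$ is an equilibrium.

Finally, let $(\tau,m)$ be any equilibrium. For every policy $\tau'$ we have $I(\tau)=W(\tau,m)\ge W(\tau',m)\ge I(\tau')$. So the equilibrium pays $V$. $\square$

## B Proof of Proposition 4.1

Write $\tau=\tau^*$ and $t_0=\lceil e^{\ell^3}\rceil$. Call a time $t$ *interior* if $t_0<t\le T/2$, and *extreme* otherwise. At extreme times set $\hat U_t=0$. At interior times set

$$d_t=\Big\lfloor\frac12\log_2t\Big\rfloor,\qquad \Gamma_t=\sum_{j=1}^{d_t}\frac{X_t-X_{t+2^j}}{2^{j/2}},\qquad \hat U_t=-\operatorname{sign}(\Gamma_t)\frac{\theta(t)}{\sqrt t}.$$

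The statistic $\Gamma_t$ measures the recent trend of the price, and is $\mathcal H_t$-measurable.

**Extreme times.** Let $M'$ be the maximum of $U_t^2$ over extreme times, and let $p'=12\log\ell$. Applying Lemma 2.2 to the two extreme intervals gives $\mathbb E(M'-p')^+=O(\ell^{-2})$. Let $w$ be the probability that $\tau$ is extreme. By (3) and (5),

$$2\ell-O(\log\ell)\le\mathbb EU_\tau^2\le(1-w)p+wp'+O(\ell^{-2}).$$

Hence $w=O(\log\ell/\ell)$, and

$$\mathbb E[U_\tau^2;\ \tau\text{ extreme}]\le wp'+O(\ell^{-2})=O(\log^2\ell/\ell). \tag{9}$$

**A likely event.** For interior $t$ and $1\le j\le d_t$, define

$$\Delta_{t,j}=\frac{S_{t+2^j}-S_t}{2^{j/2}},\qquad\Xi_t=\sum_{j=1}^{d_t}\frac{B_{t+1}+\dots+B_{t+2^j}}{2^{j/2}}.$$

Then

$$\Gamma_t=\sqrt{1-q}\,\Big(\sqrt\rho\sum_{j=1}^{d_t}\Delta_{t,j}+\Xi_t\Big). \tag{10}$$

Let $\epsilon=2^{-11}$, and let $\mathcal E$ be the event that all of the following hold.

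- (i) $M_T\le p$.
- (ii) $|A_{t+1}|\le t^{1/4}$ for every interior $t$.
- (iii) For every interior $t$, at least half of the indices $j\le d_t$ have $|\Delta_{t,j}|\ge\epsilon$.
- (iv) If $\tau$ is interior, then $|\Xi_\tau|<\sqrt\rho\,\epsilon d_\tau/4$.

Condition (i) fails with probability $O(\ell^{-2})$, by (3). Condition (ii) fails with probability at most $\sum_{t>t_0}105\,t^{-2}$, by Markov's inequality for the eighth moment.

For (iii), fix $t$. Given $\Delta_{t,1},\dots,\Delta_{t,j-1}$, the variable $\Delta_{t,j}$ is normal with variance at least $1/2$. It therefore lies in $(-\epsilon,\epsilon)$ with conditional probability at most $2\epsilon$. A union bound over sets of indices shows that (iii) fails at $t$ with probability at most

$$2^{d_t}(2\epsilon)^{d_t/2}=2^{-4d_t}\le16\,t^{-2}.$$

The sum over $t>t_0$ is at most $16/t_0$.

For (iv), note that $\tau$ depends only on the $A_i$. Given $\tau=t$, the variable $\Xi_t$ is centered normal, with variance $\sum_{i,j\le d_t}2^{-|i-j|/2}\le6d_t$. Since $\rho\ge\ell^{-2}$ and $d_t\ge\ell^3/2$, condition (iv) fails with conditional probability at most

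$$2e^{-\rho\epsilon^2d_t/192}\le2e^{-\epsilon^2\ell/384}.$$

Altogether, $\Pr[\mathcal E^c]=O(\ell^{-2})$. We always have $|\hat U_\tau|\le|U_\tau|$. So by (3),

$$\mathbb E[(U_\tau-\hat U_\tau)^2;\mathcal E^c]\le4p\Pr[\mathcal E^c]+4\,\mathbb E(M_T-p)^+=O(1/\ell). \tag{11}$$

**The sign.** Suppose $\mathcal E$ holds and $\tau=t$ is interior. Let $\sigma=\operatorname{sign}(S_t)$. We have $\theta(t)\le|S_t|\le\sqrt{pt}$. For $1\le k\le\sqrt t$, the expert was silent at time $t+k$. So by Lemma 4.1,

$$|S_{t+k}|<\theta(t+k)\le\theta(t)+\frac k{t-1}\theta(t). \tag{12}$$

It follows that $\sigma(S_{t+k}-S_t)\le k\sqrt{pt}/(t-1)$. Taking $k=2^j$, we get for large $T$

$$\sigma\Delta_{t,j}\le2\sqrt p\;t^{-1/4}\le\epsilon/2\qquad\text{for all }j\le d_t.$$

By (iii), at least half of these numbers are then at most $-\epsilon$. Hence $\sigma\sum_j\Delta_{t,j}\le-\epsilon d_t/4$. By (10) and (iv), $\sigma\Gamma_t<0$. So $\hat U_t=\sigma\theta(t)/\sqrt t$.

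**The size.** On the same event, (12) with $k=1$ and (ii) give

$$0\le|S_t|-\theta(t)\le|A_{t+1}|+\frac{\theta(t)}{t-1}\le2t^{1/4}.$$

Thus $(U_\tau-\hat U_\tau)^2\le4t_0^{-1/2}$ there. Together with (9) and (11), this proves the first claim of the proposition.

For the second claim, let $s=1+\rho\,\mathbb E(U_\tau-\hat U_\tau)^2$, and quote $m_t=N(\sqrt\rho\,\hat U_t,s)$. By (4) and (1), $I(\tau)\le W(\tau,m)=\frac12\log s$. $\square$

## C Proof of Lemma 5.2

We first check that the policy is well defined. Since $e^{\beta^2/2}=(\log T)/\ell$,

$$n\log r=O\Big(\frac{\log^2\ell}{\sqrt\ell}\Big)\log T.$$

So $r^n\le T$ for large $T$.

The density $f$ is at most $\beta$, is $\beta^2$-Lipschitz, and vanishes outside the interval $|u|\le\beta+1/\beta$. On that interval $|u|\le2\beta$ and $u^2\le\beta^2+3$, so

$$1/\varphi(u)\le\sqrt{2\pi}\,e^{3/2}e^{\beta^2/2}\le\Lambda/\beta.$$

Hence $\alpha:=f/(\Lambda\varphi)$ takes values in $[0,1]$. It is also $3\beta$-Lipschitz, since almost everywhere $|\alpha'|\le(|f'|+|u|f)/\beta\le3\beta$.

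Write $t_j=r^j$, and define

$$G_j(u)=\prod_{i=j+1}^n\Big(1-\alpha\Big(r^{-(i-j)/2}u+\frac{S_{t_i}-S_{t_j}}{\sqrt{t_i}}\Big)\Big).$$

Given all the steps, $G_j(U_{t_j})$ is the probability that the expert is silent before $t_j$. The random functions $G_j$ and $F_{t_j}$ depend only on the steps with index greater than $t_j$. The variable $U_{t_j}$ is standard normal and independent of those steps. As $\alpha\varphi=f/\Lambda$,

$$\mathbb E[F_{t_j}(U_{t_j});\tau=t_j]=\frac1\Lambda\,\mathbb E\int F_{t_j}(u)\,G_j(u)\,f(u)\,du. \tag{13}$$

Every factor of $G_j$ lies in $[0,1]$. So $G_j$ is Lipschitz, with constant at most $3\beta\sum_{k\ge1}r^{-k/2}=3\beta/(\sqrt r-1)$. Put $\delta=6\beta^2/(\sqrt r-1)=O(\ell^{-2})$, and let $s_j=\Pr[\tau\le t_j]=\mathbb EG_j(U_{t_j})$. Then

$$|G_j(u)-G_j(0)|\le\delta\ \text{ on the support of }f,\qquad|s_j-\mathbb EG_j(0)|\le\delta. \tag{14}$$

The second bound uses $\mathbb E|U_{t_j}|\le2\beta$.

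Apply (13) with $F$ replaced by the constant $1$. For $j\ge2$, it gives

$$s_j-s_{j-1}=\Pr[\tau=t_j]\le(s_j+2\delta)/\Lambda.$$

Equivalently, $s_{j-1}+2\delta\ge(1-1/\Lambda)(s_j+2\delta)$. Since $s_n=1$,

$$s_j\ge(1-1/\Lambda)^{n-j}-2\delta. \tag{15}$$

Now return to the given functions $F_t$. By (14), $G_j\ge(G_j(0)-\delta)^+$ on the support of $f$. So the right side of (13) is at least $c(s_j-2\delta)/\Lambda$. We sum over $j$, use (15), and discard the non-negative contribution of $\tau=1$:

$$\mathbb EF_\tau(U_\tau)\ge c\Big(1-(1-1/\Lambda)^n-\frac{4n\delta}\Lambda\Big)\ge c\Big(1-\frac1\ell-O\Big(\frac{\log\ell}{\ell^2}\Big)\Big).$$

For large $T$, this is at least $(1-2/\ell)c$. $\square$
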